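# Average Effects in High-dimensional Integrative Regression: A Square-root Sparsity Threshold under the Hypergraphic Planted Clique Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrative regression splits the coefficients of $M$ studies into an average effect $\mu$ and study-specific deviations. With $n$ subjects per study, $N=Mn$ in total, and $s$ relevant covariates among $p$, the SHIR method of Cai, Liu and Xia has an $\ell_1$ error bound of order $s\{(\log p+M)/N\}^{1/2}$. This bound stops improving once $M$ exceeds $\log p$. We ask how far it can be lowered for $\mu$. We consider well-conditioned Gaussian linear models with unknown study-specific covariances, where $M$, $s$ and $p$ are powers of $n$ with $s\ll n$ and $p\gg\max(n,s^2)$. Up to logarithms, the minimax error is $s/\sqrt N$, and it is attained from the SHIR summaries. If $s$ is polynomially smaller than $\sqrt n$, it is attained in polynomial time, without sparsity of the precision matrices. If $s$ is polynomially larger than $\sqrt n$, then under the hypergraphic planted clique conjecture no polynomial-time estimator attains it, even from the individual data. For $s\ge\sqrt N$ and under the same conjecture, the optimal polynomial-time error is $sM^{1/4}/\sqrt N$ up to a factor $n^{o(1)}$. The gap disappears when either the coefficients or the covariances are common to all studies.

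## 1 Introduction

### 1.1 Background

A main purpose of meta-analysis is to estimate an average effect more precisely than any one study can. Cai, Liu and Xia (2022), henceforth CLX, considered this task for sparse regressions in which both the coefficients and the covariate distribution change between studies. They write $\beta^{(m)}=\mu+\alpha^{(m)}$ with $\sum_m\alpha^{(m)}=0$, and combine a LASSO penalty on $\mu$ with a group LASSO penalty on the deviations. Their estimator, SHIR, needs one Hessian and one vector from each study. Under their regularity and sparsity conditions it satisfies

$$\|\hat\mu_{\rm SHIR}-\mu\|_1=O_P\big[s\{(\log p+M)/N\}^{1/2}\big],\tag{1}$$

as does the same penalized fit to the individual patient data (IPD).

Bound (1) is part of a joint bound for $\mu$ and the deviations. There the term $M$ is natural, because the deviations contain about $sM$ unknowns. The average contains only $s$ unknowns, yet (1) never falls below $s/\sqrt n$. We study whether this loss can be removed.

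### 1.2 Related Work

Multi-task estimators have error bounds of the form (1); see Lounici et al. (2011). Averaging debiased LASSO estimators gives coordinatewise error of order $(\log p/N)^{1/2}+s\log p/n$ (Lee et al., 2017; Battey et al., 2018). Maity, Sun and Banerjee (2022) extended this approach to heterogeneous coefficients and emphasized estimation of a global parameter at the pooled rate. The second term does not decrease with $M$, so these bounds give the pooled rate only for $M\lesssim n/(s^2\log p)$. We know of no earlier result that removes this restriction for the average effect when both coefficients and covariances are heterogeneous.

Cai and Guo (2017) showed that an unknown design covariance limits inference on a single coefficient when $s\gg\sqrt n/\log p$. The closest computational result is that of Xie and Huang (2026). For one regression with unknown covariance, they give low-degree bounds and a reduction from sparse canonical correlation analysis for testing linear functionals. Our target is a whole coefficient vector, for which a single well-conditioned study has no computational gap. Other gaps in sparse regression involve ill-conditioned designs (Kelner et al., 2024; Buhai et al., 2024) or unobserved mixture labels (Brennan and Bresler, 2020; Arpino and Venkataramanan, 2023). In our reduction the study labels are observed and all condition numbers tend to one.

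### 1.3 Our Contribution

Say that an estimator has *inflation* $F$ if its $\ell_1$ error is of order $s(F/N)^{1/2}$, ignoring factors $n^{o(1)}$. Thus (1) gives inflation $M$. The table summarizes our results for well-conditioned Gaussian linear models in the polynomial regime of Section 2. The symbol $\ll$ denotes a polynomial gap.

| Inflation | $s\ll\sqrt n$ | $\sqrt n\ll s\ll\sqrt N$ | $s\ge\sqrt N$ |
|---|---|---|---|
| Earlier upper bounds | $1+Ms^2/n$ | $M$ | $M$ |
| Minimax (Theorem 1) | $1$ | $1$ | $1$ |
| Polynomial time, upper bound (Theorems 2, 3) | $1$ | $\sqrt M$ | $\sqrt M$ |
| Polynomial time, lower bound (Theorems 1, 4) | $1$ | $s/\sqrt n$ | $\sqrt M$ |

The last two entries of the bottom row assume the hypergraphic planted clique conjecture. They also hold for logistic regression. In the last column, therefore, the factor $M$ in (1) can be reduced to $\sqrt M$ in polynomial time and no further, although exhaustive search removes it.

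The middle column is not closed. When the precision matrices share a sparse pattern, we lower its upper bound to $\min(s^2/n,\sqrt M)$ and prove a matching bound for low-degree polynomial tests.

### 1.4 Outline of the Paper

Section 2 gives the model and Section 3 the estimators. Section 4 states the upper and lower bounds, and Section 5 discusses what remains open. All proofs are in the Supplementary Material.

## 2 Average Effects across Heterogeneous Studies

There are $M$ independent studies. Study $m$ has $n$ independent copies of $(Y,X)\sim N(0,\Gamma_m)$, with $X\in\mathbb R^p$, collected in $\mathbf Y^{(m)}$ and $\mathbb X^{(m)}$. Let $\Sigma_m$ be the covariance of $X$ and let $\beta^{(m)}$ be the coefficient of the regression of $Y$ on $X$. Writing $\operatorname{av}_m$ for $M^{-1}\sum_{m=1}^M$, the target is
$$\mu=\operatorname{av}_m\beta^{(m)}.$$

**Condition 1.** The eigenvalues of every $\Gamma_m$ lie in $[1/\kappa,\kappa]$, where $\kappa\ge2$ is fixed. Some set $S_0$ of size $s$ contains the support of every $\beta^{(m)}$.

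**Condition 2.** For each $j$, some set of size $s$ contains the support of the $j$th row of every $\Sigma_m^{-1}$.

Let $\mathcal P$ be the class of models satisfying Condition 1, and $\mathcal P_{\rm sp}$ the subclass that also satisfies Condition 2. Among our upper bounds, only Theorem 3(b) uses Condition 2. Throughout, $n\to\infty$ and

$$M=\lceil n^a\rceil,\quad s=\lceil n^b\rceil,\quad p=\lceil n^d\rceil,\qquad a>0,\quad 0<b<1,\quad d>\max(1,2b),\tag{2}$$

with $a,b,d$ fixed and rational. Estimators may use $s$, $\kappa$ and these exponents.

**Remark 1.** In this model the SHIR summaries are sufficient. For squared loss they are $2\mathbb X^{\sf T}\mathbb X/n$ and $2\mathbb X^{\sf T}\mathbf Y/n$. Since $\mathbb X$ has full row rank, they determine $\mathbf Y^{\sf T}\mathbf Y=\mathbf Y^{\sf T}\mathbb X(\mathbb X^{\sf T}\mathbb X)^+\mathbb X^{\sf T}\mathbf Y$, and hence the Gram matrix of $(\mathbf Y,\mathbb X)$. The central site can take any $n$-row matrix with this Gram matrix and multiply it on the left by a Haar orthogonal matrix. By rotational invariance, the result has the law of the original data. Every estimator below, including its sample splitting, can thus be run from the summaries.

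## 3 Estimators of the Average Effect

For $T\subseteq[p]$, let $\hat\mu(T)$ be the average over studies of the least squares coefficients of $Y$ on $X_T$, padded with zeros. Let $H_s$ keep the $s$ entries of a vector that are largest in absolute value and set the others to zero.

### 3.1 Stable Subset Estimator

If $S\supseteq S_0$, adding covariates to $S$ leaves the population coefficients unchanged. In the spirit of Lepski (1991), we choose

$$\hat S\in\operatorname*{argmin}_{|S|=s}\ \max_{T\supseteq S,\ |T|\le2s}\|\hat\mu(T)-\hat\mu(S)\|_2,\qquad \hat\mu_{\rm stab}=\hat\mu(\hat S).$$

This definition involves an exhaustive search.

### 3.2 Recursive Debiasing

Put $\hat\Sigma_m=\mathbb X^{(m){\sf T}}\mathbb X^{(m)}/n$ and $\gamma=C_\gamma(\log p/n)^{1/2}$, with $C_\gamma$ a large constant. As in Javanmard and Montanari (2014), let the $j$th row of $\hat\Theta_m$ minimize $\theta^{\sf T}\hat\Sigma_m\theta$ subject to $\|\hat\Sigma_m\theta-e_j\|_\infty\le\gamma$. If any of these programs is infeasible, return zero. Define

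$$\tilde\beta^{(m)}=\hat\Theta_m\mathbb X^{(m){\sf T}}\mathbf Y^{(m)}/n,\qquad E_m=\hat\Theta_m\hat\Sigma_m-I.$$

The bias of $\operatorname{av}_m\tilde\beta^{(m)}_j$ is $\sum_k\operatorname{av}_m E_{m,jk}\beta_k^{(m)}$. At most $s$ of these terms are nonzero, and each is itself a weighted average effect. We estimate them in the same way, thresholding only after averaging over studies.

For a path $\pi=(j_0,\dots,j_t)\in[p]^{t+1}$ of length $t$, set

$$w_m(\pi)=\prod_{l=1}^tE_{m,j_{l-1}j_l},\qquad z(\pi)=\operatorname{av}_m w_m(\pi)\tilde\beta^{(m)}_{j_t}.$$

Fix an integer $L>(1+a)/(1-2b)$; this estimator is used only for $b<1/2$. Put $\hat\psi(\pi)=0$ for paths of length $L$, and for shorter paths put

$$\hat\psi(\pi)=z(\pi)-\mathbf 1^{\sf T}H_s\big\{(\hat\psi(\pi,k))_{k\in[p]}\big\}.$$

The estimator is $\hat\mu_{\rm rec}=(\hat\psi(j))_{j\in[p]}$. Iterated bias correction is familiar from Robins et al. (2008). Here it is combined with the common support of the studies.

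### 3.3 Forward Selection by Cross Products

Let $R=\lceil3\kappa^2\log N\rceil$, and split each study into $2R+1$ folds of size $n'=\lfloor n/(2R+1)\rfloor$. Start from $T=\emptyset$. In round $t\le R$, compute for each $k\notin T$

$$\hat h^{(m)}_k=\frac{\mathbb X_k^{(m){\sf T}}P_T^\perp\mathbf Y^{(m)}}{n'-|T|}$$

on fold $2t-1$, where $P_T^\perp$ projects out the columns in $T$. Compute the same quantity $\check h_k^{(m)}$ on fold $2t$. Add to $T$ the $s$ indices with the largest values of $\hat q_k=\operatorname{av}_m\hat h_k^{(m)}\check h_k^{(m)}$. Call the final set $\hat T$, and compute $\hat\mu_{\rm fwd}=\hat\mu(\hat T)$ on the last fold.

We also use a version of double selection (Belloni et al., 2014). For each $j$, run the same selection with response $X_j$ and covariates $X_{-j}$ to obtain $\hat T_j$. On the last fold, compute
$$\hat\mu_{\rm dbl}=H_s\big\{(\hat\mu_j(\hat T\cup\hat T_j\cup\{j\}))_{j\in[p]}\big\}.$$

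## 4 Theoretical Results

### 4.1 Notation and Definitions

Constants $c,C>0$ do not depend on $n$. "With high probability" means with probability tending to one, uniformly over the class in question. Polynomial-time algorithms may be randomized. As usual in reductions to Gaussian problems, real arithmetic and sampling from explicit univariate densities have unit cost.

An $r$-uniform Erdős–Rényi hypergraph contains each $r$-subset of its $\nu$ vertices independently with probability $1/2$. To plant a clique, choose a uniformly random vertex set of a given size and add all of its $r$-subsets. We use the following conjecture (Zhang and Xia, 2018; Luo and Zhang, 2020).

**Conjecture HPC.** Fix $r\ge2$ and $\eta\in(0,1/2)$. For every polynomial-time test between the Erdős–Rényi hypergraph and the same hypergraph with a planted clique of size $\lceil\nu^{1/2-\eta}\rceil$, the sum of the two error probabilities has limit inferior at least $1/2$ as $\nu\to\infty$.

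We state upper bounds in $\ell_2$ or $\ell_\infty$ and lower bounds in $\ell_1$. Because $\|H_s\hat\mu-\mu\|_1\le2\sqrt{2s}\,\|\hat\mu-\mu\|_2$, the table in Section 1.3 applies both to the $\ell_1$ error $s(F/N)^{1/2}$ and to the squared $\ell_2$ error $sF/N$.

### 4.2 The Minimax Rate

**Theorem 1 (Minimax rate).** Assume (2). Over $\mathcal P$, with high probability,
$$\|\hat\mu_{\rm stab}-\mu\|_2^2\le Cs\log p/N.$$
Conversely, for large $n$ and every estimator, some model in $\mathcal P_{\rm sp}$ gives $\|\hat\mu-\mu\|_1\ge cs(\log p/N)^{1/2}$ with probability at least $1/2$.

The converse is the usual bound for a single regression with $N$ observations (Raskutti et al., 2011). Heterogeneity therefore does not change the minimax rate of the average effect.

### 4.3 Risk Bounds in Polynomial Time

**Theorem 2 (Below square-root sparsity).** Assume (2) with $b<1/2$. Then $\hat\mu_{\rm rec}$ is computable in polynomial time. Over $\mathcal P$, with high probability,
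$$\|\hat\mu_{\rm rec}-\mu\|_\infty\le C(\log p/N)^{1/2},\qquad\|H_s\hat\mu_{\rm rec}-\mu\|_2^2\le Cs\log p/N.$$

**Remark 2.** Under (2), $b<1/2$ is the range covered by the sparsity condition in Theorem 2 of CLX. Thresholding $\hat\mu_{\rm rec}$ recovers the support of $\mu$ when its nonzero entries exceed a constant multiple of $(\log p/N)^{1/2}$. No irrepresentable condition or lower bound on the deviations is needed. Theorem 3 of CLX, which also selects the deviations, requires signals of larger order than $\{s(\log p+M)/N\}^{1/2}$.

**Theorem 3 (General sparsity).** Assume (2). Both $\hat\mu_{\rm fwd}$ and $\hat\mu_{\rm dbl}$ are computable in polynomial time. With high probability:

(a) over $\mathcal P$, $\ \|\hat\mu_{\rm fwd}-\mu\|_2^2\le C\sqrt M\,s\log^2p/N$;

(b) over $\mathcal P_{\rm sp}$, $\ \|\hat\mu_{\rm dbl}-\mu\|_2^2\le C(1+s^2/n)\,s\log^4p/N$.

### 4.4 The Computational Lower Bound

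The next theorem is our main result.

**Theorem 4 (Above square-root sparsity).** Assume Conjecture HPC and (2) with $b>1/2$. Let
$$F=\min(s/\sqrt n,\ \sqrt M).$$
Fix $\delta>0$ and any polynomial-time estimator $\hat\mu$, which may use all individual data. For infinitely many $n$, some model in $\mathcal P_{\rm sp}$ satisfies

$$\mathsf P\big\{\|\hat\mu-\mu\|_1>n^{-\delta}s(F/N)^{1/2}\big\}>1/4.\tag{3}$$

The same conclusion holds for the average logistic regression coefficient over the following class. In each study, $Y$ is a fair coin and $X\mid Y\sim N\{(2Y-1)\xi_m,\Sigma_m\}$, where $\|\xi_m\|_2\le1$ and $\Sigma_m$ has eigenvalues in $[1/2,2]$. One set of size $s$ supports all the coefficient vectors.

For $b\ge(1+a)/2$ we have $F\asymp\sqrt M$, so Theorems 3(a) and 4 match up to $n^{o(1)}$. The optimal polynomial-time error then decreases as $M^{-1/4}$, whereas the minimax error decreases as $M^{-1/2}$.

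In the hard instances, a hidden set of covariates depends weakly on both the response and a second set of covariates. The sign and strength of this dependence vary between studies, which makes the hidden set difficult to locate. Adjusting for it changes the coefficients of the second set by an amount *quadratic* in that strength. These changes survive averaging.

**Remark 3.** Both kinds of heterogeneity in CLX are needed. If all $\Sigma_m$ are equal, or all $\beta^{(m)}$ are equal, then $\sum_m\Sigma_m(\beta^{(m)}-\mu)=0$. The score at $\mu$ of the stacked data is then centered, and Bernstein's inequality bounds its entries by $C(\log p/N)^{1/2}$. The stacked design inherits the restricted eigenvalue property of the individual studies (Raskutti et al., 2010). Hence the ordinary LASSO attains squared error $Cs\log p/N$ (Bickel et al., 2009).

### 4.5 Low-degree Tests in the Intermediate Range

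The following bound requires no conjecture. Let $\mathsf E_0$ and $\operatorname{Var}_0$ refer to the model with every $\Gamma_m=I$, in which $\mu=0$.

**Theorem 5 (Low-degree bound).** Assume (2), and let $F'=\min(s^2/n,\sqrt M)$. For large $n$, any $1\le D\le n$ and any $0<\epsilon\le1/16$, there is a prior on $\mathcal P_{\rm sp}$ with two properties. Every model in its support has
$$\|\mu\|_1\ge c\,\epsilon D^{-2}s(F'/N)^{1/2}.$$
If $\mathsf E_1$ denotes expectation under the resulting mixture, every polynomial $f$ of degree at most $D$ in the individual data satisfies
$$|\mathsf E_1f-\mathsf E_0f|\le8\epsilon\,(\operatorname{Var}_0f)^{1/2}.$$

For $b>1/2$ and polylogarithmic $D$, this matches Theorem 3 on $\mathcal P_{\rm sp}$ up to logarithms. It is a statement about polynomial tests in the framework of Kunisky et al. (2022). For general estimators it is evidence only.

## 5 Discussion

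In the Gaussian linear model, the SHIR summaries suffice to estimate the average effect at the pooled rate. Under Conjecture HPC, the boundary for doing so in polynomial time is $s=n^{1/2+o(1)}$. Sharing individual data does not move this boundary.

Several questions remain. For $\sqrt n\ll s\ll\sqrt N$ we prove a conditional polynomial gap, but do not determine its size. Our reduction uses hypergraphs whose order depends on $a$, $b$ and $\delta$, and we have no reduction from ordinary planted clique. The upper bounds concern Gaussian linear models only. Finally, the exponent in the running time of $\hat\mu_{\rm rec}$ grows as $b$ approaches $1/2$, so a practical method with the same guarantee would be valuable.

## Supplementary Material

We use the following bound of Davidson and Szarek (2001). For a standard Gaussian $n\times k$ matrix with $k\le n$, each of the events $s_{\min}<\sqrt n-\sqrt k-t$ and $s_{\max}>\sqrt n+\sqrt k+t$ for its extreme singular values has probability at most $e^{-t^2/2}$.

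Let $\beta^{(m)}(T)$ be the population coefficient of $Y$ on $X_T$, padded with zeros, and let $\mu(T)=\operatorname{av}_m\beta^{(m)}(T)$.

### A.1 Two Lemmas

**Lemma 1.** Suppose $\hat\mu(T)$ uses $n'$ observations per study, where $T$ is fixed and $|T|\le n'/16$. Fix $j$ and $x>0$. Under Condition 1, each of the bounds
$$\|\hat\mu(T)-\mu(T)\|_2^2\le\frac{C(|T|+x)}{Mn'},\qquad|\hat\mu_j(T)-\mu_j(T)|^2\le\frac{C(1+x)}{Mn'}$$
fails with probability at most $Me^{-n'/32}+e^{-x}$.

*Proof.* Outside an event of probability $Me^{-n'/32}$, every study has $\mathbb X_T^{\sf T}\mathbb X_T\succeq n'I/(4\kappa)$. The residual $Y-X^{\sf T}\beta^{(m)}(T)$ is Gaussian, independent of $X_T$, and has variance at most $\kappa$. Given the matrices $\mathbb X_T^{(m)}$, the error is therefore centered Gaussian with covariance at most $4\kappa^2I/(Mn')$. The chi-square tail bound gives both claims. ∎

**Lemma 2.** Let $x$ have at most $s$ nonzero entries. Then $\|H_sy-x\|_1\le2\sqrt{2s}\,\|y-x\|_2$. If $\|y-x\|_\infty\le\varepsilon$, then $\|H_sy-x\|_1\le3s\varepsilon$ and $\|H_sy-x\|_2^2\le5s\varepsilon^2$.

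*Proof.* We have $\|H_sy-y\|_2\le\|x-y\|_2$, and $H_sy-x$ has at most $2s$ nonzero entries. This gives the first claim. For the others, each retained entry has error at most $\varepsilon$. If an index $k$ in the support of $x$ is discarded, some index outside the support is retained. Then $|y_k|\le\varepsilon$, so $|x_k|\le2\varepsilon$. ∎

### A.2 Proof of Theorem 1

Let $\varrho=\max\{\|\hat\mu(T)-\mu\|_2:T\supseteq S_0,\ |T|\le2s\}$. There are at most $p^{2s}$ such sets, and $\mu(T)=\mu$ for each. Apply Lemma 1 with $n'=n$ and $x=3s\log p$. Since $s\log p=o(n)$, a union bound gives $\varrho^2\le Cs\log p/N$ with high probability.

The criterion defining $\hat S$ is at most $2\varrho$ at $S_0$, and hence also at $\hat S$. Therefore
$$\|\hat\mu(\hat S)-\mu\|_2\le\|\hat\mu(\hat S)-\hat\mu(\hat S\cup S_0)\|_2+\|\hat\mu(\hat S\cup S_0)-\mu\|_2\le3\varrho.$$

For the converse, take $\Sigma_m=I$, unit noise variance and $\beta^{(m)}=\tau\omega$ for all $m$. By the sparse Varshamov–Gilbert bound and $p\ge s^2$, we can let $\omega$ range over $e^{cs\log p}$ binary vectors with $s$ ones and pairwise Hamming distances at least $s/2$. The pairwise Kullback–Leibler divergences are at most $Ns\tau^2$. Fano's inequality gives the claim when $\tau^2$ is a small multiple of $\log p/N$. As $s\tau^2\to0$, these models lie in $\mathcal P_{\rm sp}$ for large $n$. ∎

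### A.3 Proof of Theorem 2

For $\theta=\Sigma_m^{-1}e_j$, each entry of $\hat\Sigma_m\theta-e_j$ is an average of $n$ independent centered variables with bounded sub-exponential norm. Also, $\theta^{\sf T}\hat\Sigma_m\theta$ has the law of $(\Sigma_m^{-1})_{jj}\chi^2_n/n$. By Bernstein's inequality and a union bound, with high probability all the programs are feasible and have value at most $2\kappa$. Condition on designs for which this holds. Then
$$\tilde\beta^{(m)}=\beta^{(m)}+E_m\beta^{(m)}+\zeta^{(m)},\qquad|E_{m,jk}|\le\gamma.$$
The $\zeta^{(m)}$ are independent centered Gaussian vectors with coordinate variances at most $2\kappa^2/n$.

For a path $\pi$ of length $t$, let $\psi(\pi)=\operatorname{av}_mw_m(\pi)\beta^{(m)}_{j_t}$, so that $\psi(j)=\mu_j$. Multiplying coordinate $j_t$ of the last display by $w_m(\pi)$ and averaging gives

$$z(\pi)=\psi(\pi)+\sum_{k}\psi(\pi,k)+\operatorname{av}_mw_m(\pi)\zeta^{(m)}_{j_t}.\tag{4}$$

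The weights depend only on the designs. The last term is thus Gaussian with variance at most $2\kappa^2\gamma^{2t}/N$. There are at most $Lp^L$ paths of length below $L$. With high probability, the last term is at most $C\gamma^t(\log p/N)^{1/2}$ in absolute value for all of them.

Let $\varepsilon_t=\gamma^{-t}\max|\hat\psi(\pi)-\psi(\pi)|$, with the maximum over paths of length $t$. Condition 1 implies $\|\beta^{(m)}\|_2\le\kappa$, so $\varepsilon_L\le\kappa$. The vector $(\psi(\pi,k))_k$ is supported on $S_0$. Equation (4) and Lemma 2 therefore give
$$\varepsilon_t\le C(\log p/N)^{1/2}+3s\gamma\,\varepsilon_{t+1}.$$
Here $3s\gamma=n^{b-1/2+o(1)}\to0$, and the choice of $L$ gives $(3s\gamma)^L=o(N^{-1/2})$. Hence $\varepsilon_0\le C(\log p/N)^{1/2}$. Lemma 2 yields the $\ell_2$ bound. The computation consists of $Mp$ convex quadratic programs and a recursion over polynomially many paths. ∎

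### A.4 Proof of Theorem 3

Put $\Delta_m=\beta^{(m)}-\beta^{(m)}(T)$ and $h^{(m)}=\Sigma_m\Delta_m$, and define
$$\mathcal E(T)=\operatorname{av}_m\Delta_m^{\sf T}\Sigma_m\Delta_m,\qquad q_k=\operatorname{av}_m(h_k^{(m)})^2.$$
The excess risk $\mathcal E$ is nonincreasing in $T$. It satisfies $\mathcal E(\emptyset)\le\kappa$ and $\|\mu(T)-\mu\|_2^2\le\kappa\mathcal E(T)$.

*Step 1: progress in the population.* This is the usual argument for greedy selection; see Das and Kempe (2011). The vector $h^{(m)}$ vanishes on $T$, and $\Delta_m$ is supported on $S_0\cup T$. Thus $\Delta_m^{\sf T}\Sigma_m\Delta_m\le\|\Delta_m\|_2\|h^{(m)}_{S_0}\|_2$, which gives $\Delta_m^{\sf T}\Sigma_m\Delta_m\le\kappa\|h_{S_0}^{(m)}\|_2^2$. For any set $U$, adding $h_U^{(m)}/\kappa$ to $\beta^{(m)}(T)$ lowers the risk by at least $\|h_U^{(m)}\|_2^2/\kappa$. Averaging over studies,

$$\sum_{k\in S_0\setminus T}q_k\ge\frac{\mathcal E(T)}\kappa,\qquad\mathcal E(T\cup U)\le\mathcal E(T)-\frac1\kappa\sum_{k\in U}q_k.\tag{5}$$

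*Step 2: accuracy of the cross products.* Condition on the earlier folds, so that $T$ is fixed, and note that $|T|\le sR=o(n')$. The population residuals of $X_k$ and $Y$ on $X_T$ are jointly Gaussian and independent of $X_T$. Their covariance is $h_k^{(m)}$. By rotational invariance, $\hat h_k^{(m)}$ is distributed as the average of $n'-|T|$ independent copies of their product.

Fix $k$, and regard $h,\hat h,\check h$ as vectors indexed by $m$. Let $\rho=C(\log p/n')^{1/2}$ with $C$ large, so that $\rho\to0$. For any fixed $v\in\mathbb R^M$, Bernstein's inequality gives
$$\mathsf P\{|\langle v,\hat h-h\rangle|>\rho\|v\|_2\}\le(Mp)^{-4},$$
and likewise for $\check h$. Apply this to $\hat h$ with $v=h$ and with each coordinate vector. Then apply it to the independent vector $\check h$ with $v=\hat h$. We obtain
$$M|\hat q_k-q_k|\le|\langle h,\hat h-h\rangle|+|\langle\hat h,\check h-h\rangle|\le2\rho\|h\|_2+\rho^2\sqrt M\le\tfrac12\|h\|_2^2+3\rho^2\sqrt M.$$
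Hence, with probability $1-o(1/p)$, every round and every $k\notin T$ satisfy

$$|\hat q_k-q_k|\le q_k/2+\omega,\qquad\omega=3\rho^2/\sqrt M\le C\sqrt M\log^2p/N.\tag{6}$$

*Step 3: part (a).* Let $U$ be the set added in a round. Compare it with any $s$ indices outside $T$ that include $S_0\setminus T$. By (5) and (6),
$$\tfrac32\sum_{k\in U}q_k+s\omega\ge\frac{\mathcal E(T)}{2\kappa}-s\omega,\qquad\text{so}\qquad\mathcal E(T\cup U)\le\Big(1-\frac1{3\kappa^2}\Big)\mathcal E(T)+\frac{4s\omega}{3\kappa}.$$
After $R$ rounds,

$$\mathcal E(\hat T)\le\kappa/N+4\kappa s\omega\le Cs\sqrt M\log^2p/N.\tag{7}$$

Lemma 1 on the last fold, with $x=\log p$, gives $\|\hat\mu(\hat T)-\mu(\hat T)\|_2^2\le Cs\log^2p/N$. This proves (a).

*Step 4: part (b).* Under Condition 2, the regression of $X_j$ on $X_{-j}$ satisfies Condition 1. Let $\mathcal E_j$ be its excess risk. With high probability, (7) holds for $\mathcal E_j(\hat T_j)$ simultaneously in $j$.

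Take $T=\hat T\cup\hat T_j\cup\{j\}$. In study $m$, let $v$ and $\tilde v$ be the population residuals of $X_j$ on $X_{-j}$ and on $X_{T\setminus\{j\}}$. Then
$$\mathsf E(vX^{\sf T}\Delta_m)=\Delta_{m,j}\mathsf Ev^2,\qquad\mathsf E(\tilde vX^{\sf T}\Delta_m)=0,\qquad\mathsf Ev^2\ge1/\kappa.$$
Moreover, $\operatorname{av}_m\mathsf E(v-\tilde v)^2=\mathcal E_j(T\setminus\{j\})$. Subtracting the two identities and applying Cauchy–Schwarz, first within and then across studies, gives
$$|\mu_j(T)-\mu_j|\le\kappa\{\mathcal E(T)\,\mathcal E_j(T\setminus\{j\})\}^{1/2}\le Cs\log^2p/\sqrt{nN}.$$
Lemma 1 with $x=2\log p$ bounds all $p$ sampling errors by $C\log p/\sqrt N$. Lemma 2 completes the proof. ∎

### A.5 Proof of Theorem 4

Suppose that, for all large $n$, (3) fails for every model in $\mathcal P_{\rm sp}$. We construct a test that contradicts Conjecture HPC. Step 2 uses the Gaussianization and cloning devices of Ma and Wu (2015) and Brennan et al. (2018). The use of random rotations follows Brennan and Bresler (2019).

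*Step 1: parameters.* Set
$$x_1=a,\qquad x_2=\min(1,\,2+a-2b),\qquad x_3=2b.$$
These numbers are positive, and $F\asymp n^{b+x_2/2-1}$. Choose an integer $\ell$ large and $\eta>0$ small so that, for $i=1,2,3$,
$$t_i:=\lfloor\ell x_i\rfloor\ge1,\qquad(1/2-\eta)t_i/\ell\ge x_i/2-\delta/4.$$
Let $r=t_1+t_2+t_3$. Given an $r$-uniform hypergraph on $\nu$ vertices, fix $r$ disjoint groups of $V=\lfloor\nu/r\rfloor$ vertices. Put $n=V^\ell$, define $M,s,p$ by (2), and let $V_i=V^{t_i}$. Then $V_1\le M$, $V_2\le n$ and $V_3\le n^{2b}$.

Keep only the hyperedges with one vertex in each group. Merge the first $t_1$ indices, the next $t_2$ and the last $t_3$, to obtain a binary $V_1\times V_2\times V_3$ array. Under the null, its entries are independent fair coins. Under the alternative, the same holds except on a box $K_1\times K_2\times K_3$, where all entries equal one.

By Chebyshev's inequality, with probability $1-o(1)$ every group contains $\Theta(V^{1/2-\eta})$ clique vertices. Under the alternative we condition on such a clique. The sizes $k_i=|K_i|$ then grow polynomially in $n$ and satisfy

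$$cn^{x_i/2-\delta/4}\le k_i=o(n^{x_i/2}),\qquad k_1k_2k_3=o(N).\tag{8}$$

The last relation uses $x_1+x_2+x_3\le2+2a$.

*Step 2: two Gaussian copies.* Let $\lambda=1/\log n$, and let $\phi_t$ be the $N(t,1)$ density. Replace each entry one by a draw from $\phi_{\sqrt2\lambda}$. Replace each entry zero by a draw from the density proportional to $(2\phi_0-\phi_{\sqrt2\lambda})_+$.

The function $2\phi_0-\phi_{\sqrt2\lambda}$ is negative only to the right of $\log2/(\sqrt2\lambda)$. Its negative part therefore has mass at most $e^{-c\log^2n}$. So a fair coin is mapped to within $e^{-c\log^2n}$ of $N(0,1)$ in total variation, and the error over all entries is $o(1)$.

Add and subtract an independent standard Gaussian array, and divide by $\sqrt2$. Up to total variation $o(1)$, we obtain independent arrays $\mathcal A$ and $\mathcal A'$ with standard Gaussian noise. Each has mean zero under the null and mean $\lambda\,\mathbf 1_{K_1}\otimes\mathbf 1_{K_2}\otimes\mathbf 1_{K_3}$ under the alternative.

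*Step 3: creating the studies.* Pad $\mathcal A$ with standard Gaussian slices until its first dimension is $M$. Apply a Haar orthogonal matrix $Q$ along that dimension. Under the alternative, the resulting slices are
$$A_m=\lambda\sigma_m\mathbf 1_{K_2}\mathbf 1_{K_3}^{\sf T}+G_m,\qquad\sigma=Q\mathbf 1_{K_1}.$$
Given $Q$, the $G_m$ are independent standard Gaussian matrices. The vector $\sigma$ is uniform on the sphere of radius $\sqrt{k_1}$. Therefore

$$\operatorname{av}_m\sigma_m^2=k_1/M,\qquad\max_m\lambda^2\sigma_m^2\le k_1/M,\tag{9}$$

where the second statement fails with probability at most $2Me^{-(\log^2n)/2}$. Condition on a $Q$ satisfying (9).

*Step 4: creating the subjects.* Draw independent standard Gaussian matrices $W_m$ of size $n\times V_2$ and $G_m'$ of size $n\times V_3$. With probability $1-o(1)$, all $\|W_m\|_{\rm op}\le4\sqrt n$; otherwise accept the null. Set
$$Z_m=\frac{W_mA_m}{4\sqrt n}+\Big(I_n-\frac{W_mW_m^{\sf T}}{16n}\Big)^{1/2}G_m'.$$
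Given $W_m$, the columns of the noise in $Z_m$ are independent $N(0,I_n)$ vectors. Up to total variation $o(1)$, the matrices $(W_m,Z_m)$ are thus independent across $m$, with independent rows $(w,z)$ distributed as

$$w\sim N(0,I),\qquad z\mid w\sim N\{\tau_m(\mathbf 1_{K_2}^{\sf T}w)\mathbf 1_{K_3},\,I\},\qquad\tau_m=\frac{\lambda\sigma_m}{4\sqrt n}.\tag{10}$$

By (8) and (9), $\tau_m^2k_2k_3\le k_1k_2k_3/(16N)=o(1)$. All eigenvalues of the covariance of $(w,z)$ are therefore $1+o(1)$, uniformly in $m$.

*Step 5: the regression problems.* For each $i_0\in[V_2]$, form a data set with response $Y=w_{i_0}$ and the following covariates. Let $B=\lceil n^{b-x_2/2}\rceil$. Replace each $w_i$ with $i\ne i_0$ by a block of $B$ covariates,
$$B^{-1/2}w_i\mathbf 1+(I-\mathbf 1\mathbf 1^{\sf T}/B)g_i,\qquad g_i\sim N(0,I_B),$$
using fresh $g_i$ for each subject. Append $z$, and pad with independent standard normals to dimension $p$. This is possible since $BV_2+V_3\le3n^{2b}\le p$. These operations only add independent standard coordinates and rotate, so the eigenvalues remain $1+o(1)$.

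Suppose $i_0\in K_2$, and let $U=\sum_{i\in K_2\setminus\{i_0\}}w_i$. In minus twice the log density of (10), the terms involving $Y$ are

$$(1+\tau_m^2k_3)Y^2-2Y\big(\tau_m\mathbf 1_{K_3}^{\sf T}z-\tau_m^2k_3U\big).\tag{11}$$

Consequently,
$$\mathsf E(Y\mid X)=\frac{\tau_m\mathbf 1_{K_3}^{\sf T}z}{1+\tau_m^2k_3}-u_mU,\qquad u_m=\frac{\tau_m^2k_3}{1+\tau_m^2k_3}.$$
Only the blocks indexed by $K_2\setminus\{i_0\}$ and the coordinates $z_{K_3}$ are involved. They number at most $Bk_2+k_3=o(s)$. All other covariates are standard normal and independent of these and of each other. The model therefore belongs to $\mathcal P_{\rm sp}$.

Let $\bar u=\operatorname{av}_mu_m$. By (9), $\bar u\ge\lambda^2k_1k_3/(32N)$. The average effect equals $-\bar u/\sqrt B$ on each coordinate of the blocks in $K_2\setminus\{i_0\}$, and zero on the other blocks. Its $\ell_1$ norm over the blocks is

$$\Lambda=(k_2-1)\sqrt B\,\bar u\ \ge\ c\lambda^2n^{-3\delta/4}\,n^{3b/2+x_2/4-1-a/2}\ \asymp\ \lambda^2n^{-3\delta/4}s(F/N)^{1/2},$$

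where we used (8). For a fixed $i_0\in K_2$, our supposition thus gives

$$\|\hat\mu-\mu\|_1\le\Lambda/2\quad\text{with probability at least }3/4-o(1).\tag{12}$$

*Step 6: the test.* Run the estimator on the data set for every $i_0$. For $i\ne i_0$, let $\hat u_i$ be $-B^{-1/2}$ times the sum of $\hat\mu$ over block $i$. For $1\le k<V_2$, let $J(i_0,k)$ index the $k$ largest values of $\hat u_i$. Reject the null if

$$\max_{i_0,\,k,\,l\in[V_1],\,j\in[V_3]}\ \frac1{\sqrt k}\sum_{i\in J(i_0,k)}\mathcal A'_{lij}>\log n.\tag{13}$$

The whole procedure takes time polynomial in $\nu$. The sets $J(i_0,k)$ are independent of the noise in $\mathcal A'$. Under the null, (13) is a maximum of polynomially many standard normal variables, so the rejection probability is $o(1)$.

Under the alternative, fix $i_0\in K_2$ and take $k=k_2-1$. On the event (12),
$$\sum_{i\ne i_0}\big|\hat u_i-\bar u\,1\{i\in K_2\}\big|\le B^{-1/2}\Lambda/2=k\bar u/2.$$
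Pair each element of $K_2\setminus\{i_0\}$ missed by $J(i_0,k)$ with a distinct element of $J(i_0,k)\setminus K_2$. The second has an estimate at least as large as the first, so each pair contributes at least $\bar u$ to the sum. Hence $|J(i_0,k)\cap K_2|\ge k/2$.

For $l\in K_1$ and $j\in K_3$, the statistic in (13) then has unit variance and mean at least $\lambda\sqrt k/2$, which grows polynomially in $n$. The test rejects with probability at least $3/4-o(1)$. Its two error probabilities sum to at most $1/4+o(1)$, contradicting Conjecture HPC.

*Step 7: logistic regression.* For each $i_0$, repeat Step 4 with column $i_0$ of $W_m$ replaced by independent uniform signs. The norm bound still holds with overwhelming probability, since the Gaussian columns contribute at most $3\sqrt n$ and the sign column contributes $\sqrt n$. Use the response $Y=(1+w_{i_0})/2$.

For $i_0\in K_2$, the covariates given $Y$ are Gaussian. Their two means are opposite and have norm $o(1)$, and their common covariance has eigenvalues $1+o(1)$. In (11), with $w_{i_0}=\pm1$ in place of $Y$, the square is constant. The log odds is therefore exactly $2(\tau_m\mathbf 1_{K_3}^{\sf T}z-\tau_m^2k_3U)$. Steps 5 and 6 now apply with $u_m=2\tau_m^2k_3$. ∎

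### A.6 Proof of Theorem 5

*The prior.* Let $k=\lfloor s/2\rfloor$, and fix $2k$ disjoint blocks of $k$ covariates, which is possible by (2). Choose one index uniformly and independently from each block, and call these $i_1,\dots,i_k,j_1,\dots,j_k$. Give the response the index $0$, and set
$$\tau^2=\frac{\epsilon}{D^2n\sqrt M},\qquad\theta=\min\Big(\tau,\frac1{4k}\Big),\qquad u=\tau e_0+\theta\sum_le_{i_l},\qquad w=\sum_le_{j_l}.$$
Let $\Delta=uw^{\sf T}+wu^{\sf T}$ and $\Gamma_m=I+\sigma_m\Delta$, with independent uniform signs $\sigma_m$. Since $\rho^2:=\|\Delta\|_{\rm op}^2=k\tau^2+k^2\theta^2\le1/8$, these models lie in $\mathcal P_{\rm sp}$.

From $\Delta^3=\rho^2\Delta$ we get $\Gamma_m^{-1}=I+(\Delta^2-\sigma_m\Delta)/(1-\rho^2)$. Thus, in every study,
$$\beta^{(m)}_{i_l}=-\frac{(\Gamma_m^{-1})_{0i_l}}{(\Gamma_m^{-1})_{00}}=-\frac{k\tau\theta}{1-k^2\theta^2}.$$
It follows that $\|\mu\|_1\ge k^2\tau\theta=\min(k^2\tau^2,k\tau/4)\ge c\,\epsilon D^{-2}s(F'/N)^{1/2}$.

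*The polynomial bound.* Let $\mathcal L^{\le D}$ be the projection of the mixture likelihood ratio onto polynomials of degree at most $D$, in $L^2$ of the null. By Cauchy–Schwarz, it suffices to show that $\|\mathcal L^{\le D}\|^2-1\le64\epsilon^2$.

We use two Gaussian facts, valid for symmetric $A,A'$ of operator norm below one. First, the likelihood ratios of $N(0,I+A)$ and $N(0,I+A')$ with respect to $N(0,I)$ have inner product $\det(I-AA')^{-1/2}$. Second, the Hermite coefficients of the first ratio have generating function $y\mapsto\exp(y^{\sf T}Ay/2)$. So those of odd degree vanish, and those of degree $2j$ are homogeneous of degree $j$ in $A$.

For two independent draws from the prior, $\det(I-t\Delta\Delta')=(1-tx)^2$, where $x=\langle u,u'\rangle\langle w,w'\rangle$. After averaging over the signs, $\|\mathcal L^{\le D}\|^2$ is therefore the expectation of the Taylor polynomial of degree $\lfloor D/2\rfloor$ of
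$$\Big\{\frac{(1-x)^{-n}+(1+x)^{-n}}2\Big\}^M=\Big\{\sum_{j\ge0}\binom{n+2j-1}{2j}x^{2j}\Big\}^M.$$
For $2j\le n$, the binomial coefficient is at most $(2n)^{2j}/(2j)!\le(2n^2)^j/j!$. The coefficient of $x^{2j}$ in the $M$th power is thus at most $(2Mn^2)^j/j!$.

Finally, $0\le x\le\tau^2(1+O)O'$, where the overlaps $O,O'$ are independent ${\rm Bin}(k,1/k)$ variables. Since $\mathsf Ee^{1+O}\le e^e<16$, we have $\mathsf E(1+O)^q\le16\,q!$ for every integer $q\ge1$. For $2j\le D/2$, this gives $\mathsf Ex^{2j}\le256\,\tau^{4j}(D/2)^{4j}$. Therefore
$$\|\mathcal L^{\le D}\|^2-1\le256\sum_{j\ge1}\Big(\frac{Mn^2\tau^4D^4}8\Big)^j=256\sum_{j\ge1}\Big(\frac{\epsilon^2}8\Big)^j\le64\epsilon^2.\qquad∎$$
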